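# Sequential Hierarchical Clustering: When Random Hyperplanes Are Optimal, and When They Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering algorithm is *sequential* if it inserts points without restructuring its tree and the law of the tree does not depend on the arrival order. Rajagopalan et al. (2021) built such algorithms from random hyperplanes and proposed looking for richer ones. We prove lower bounds against all sequential algorithms, regardless of running time. In $\ell_1$ of unbounded dimension, the Random Cut Tree has the best possible worst-case probability of merging the closest pair of a triangle first, for every triangle whose shortest side is at most a quarter of its perimeter. Consequently, all six of its known numerical ratios are exactly optimal as triplet-wise guarantees, and two of them are optimal as approximation ratios. In an arbitrary normed space with $L_1$-distortion $c_1$, the optimal sequential ratio for the Moseley–Wang cost lies between $1+c_1/2$ and $1+c_1$. It tends to $1+c_1$ on $\ell_1$-sums of many copies of the space. For the same cost, independent hyperplanes are not optimal on the line or in Euclidean space.

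## 1. Introduction

A hierarchical clustering (HC) organizes a dataset into a binary tree whose internal nodes are nested clusters. When the data arrive as a stream, two further properties are attractive. A new point should leave the relations among earlier points unchanged, and the result should not depend on the order of arrival. Rajagopalan et al. (2021) call this combination the *sequential property*.

They obtained it by cutting the data recursively with random hyperplanes. They analyzed the Random Cut Tree (RCT) of Guha et al. (2016) for $\ell_1$ data, and their own Uniform Radial Random Hyperplane algorithm (URRH) for $\ell_2$ data. For a triplet with side lengths $c\le b\le a$, both algorithms merge the closest pair first with probability

$$\frac{a+b-c}{a+b+c}. \tag{1}$$

This gives constant approximation ratios for several objectives. That paper closes by proposing richer classes of separators with the same dynamic behavior. It leaves open whether richer algorithms would improve the ratios, and whether they could handle other geometries.

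**Contributions.** We address both questions. Except in (iii), our lower bounds assume nothing about how the tree is produced.

(i) *RCT is exactly optimal.* In $\ell_1$ of unbounded dimension, no sequential algorithm can guarantee more than (1) for any triangle with $3c\le a+b$ (Theorem 4.1). This range contains the worst cases behind all six numerical ratios of Rajagopalan et al. Each of them, including $\sqrt3-1$, $2\sqrt6-4$ and $4\sqrt6-9$, is therefore the optimal triplet-wise guarantee. For the Moseley–Wang (MW) Cost, and for the MW Revenue with inverse distances, they are the optimal approximation ratios (Corollary 4.2).

(ii) *The geometry must be close to $L_1$.* Let $R(V)$ be the optimal sequential ratio for the MW Cost in a normed space $V$, and let $c_1(V)$ be its $L_1$-distortion. Then
$$1+\tfrac12c_1(V)\le R(V)\le 1+c_1(V).$$
The upper bound is attained in the limit on $\ell_1$-sums of copies of $V$ (Theorem 3.2). Hence a finite ratio is possible exactly in the spaces that embed isomorphically into an $L_1$ space.

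(iii) *Richer separators alone do not help.* Suppose separators are drawn independently from any family of subsets of a finite-dimensional $V$. The best MW Cost ratio is then exactly $1+c_1(V)$, and hyperplanes attain it (Theorem 3.1).

(iv) *Dependence between cuts can help.* On the line, the optimal MW Cost ratio is $1+1/(2\ln2)\approx1.72$. In $\ell_2^d$ it is at most $2-\eta_0$ for a small absolute constant $\eta_0>0$, whereas independent cuts cannot beat $2$ (Theorems 5.1 and 5.2).

**Related work.** The objectives we use come from Dasgupta (2016), Moseley & Wang (2017) and Cohen-Addad et al. (2019). The MW Cost was introduced by Rajagopalan et al. (2021). There are computational hardness results for Dasgupta's cost (Charikar & Chatziafratis, 2017) and for triplet constraints (Chatziafratis & Makarychev, 2023). Our bounds are unconditional and concern metric inputs.

*Consistent random partitions.* Nagel & Biehler (2015) characterize the spatially consistent processes within a class of cell-division processes. Shen (2018) bounds the density of the location of the supremum of a self-similar process with stationary increments, a question close to our one-dimensional case. Guha (2026) studies a different measure of the quality of random cut trees, their distance stretch.

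*Hashing and sketching.* Expression (1) is a Jaccard similarity, and the closest analogue of (i) that we know is the optimality of correlated sampling (Bavarian et al., 2020). There each party must output an element of its own set, while a tree is under no such constraint. Result (ii) is in the spirit of the equivalence between sketching and embedding for norms (Andoni et al., 2018).

*Techniques.* Sparse noise on the cube was used for hashing lower bounds by O'Donnell et al. (2014), and Fourier analysis of pairwise comparisons by Kalai (2002). Our arguments along closed walks resemble the rotation argument of Kindler & O'Donnell (2012). Random left-to-right leaf orders appear in Alon et al. (2020). Averaging over translations goes back at least to Aharoni et al. (1985).

## 2. Preliminaries and basic notation

An input is a finite subset $X$ of a normed space $(V,\|\cdot\|)$, and a tree on $X$ is a rooted binary tree with leaf set $X$. We write $xy|z$ if some cluster contains $x$ and $y$ but not $z$. In that case $\{x,y\}$ is the *merged pair* of the triplet. The restriction of a tree to $Y\subseteq X$ is obtained by deleting the other leaves and suppressing nodes with one child.

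**Definition 2.1.** *A* sequential algorithm *on $V$ assigns to each finite $X\subset V$ a random tree $T(X)$, such that for every $Y\subseteq X$ the restriction of $T(X)$ to $Y$ has the law of $T(Y)$.*

This is the sequential property of Rajagopalan et al., for insertions that only add a leaf and with no efficiency requirement. Indeed, inserting the points of $Y$ first gives the stated condition. Conversely, the conditional law of $T(X\cup\{x\})$ given its restriction to $X$ is an insertion rule.

Each of the four objectives is a sum over triplets of a term determined by the merged pair. For the last two below, there is also an additive quantity that does not depend on the tree. With similarities $w$, the terms are:

- **MW Revenue:** the similarity of the merged pair.
- **MW Cost:** the distance of the merged pair.
- **Dasgupta Cost:** the sum of the similarities of the other two pairs.
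- **CKMM Revenue:** the sum of the distances of the other two pairs.

An algorithm has *triplet-wise ratio* $r$ if, for every triplet, the expected term is at least (for revenues) or at most (for costs) $r$ times the best of its three possible values. This implies approximation ratio $r$ in expectation.

For sequential algorithms and the two MW objectives, the converse also holds, provided that similarities depend only on the distance. The reason is that on a three-point input the objective equals its single term.

Let $R(V)$ be the infimum of the MW Cost ratios of sequential algorithms on $V$. For $V=(\mathbb R^d,\|\cdot\|)$, the *$L_1$-distortion* $c_1(V)$ is the least $C$ for which some finite measure $\nu$ on the unit sphere satisfies

$$\|u\|\le\int|\langle\theta,u\rangle|\,d\nu(\theta)\le C\|u\|\qquad\text{for all }u. \tag{2}$$

In infinite dimension, $c_1(V)$ is the supremum over finite-dimensional subspaces. We write $\ell_1^m(V)$ for $V^m$ with the norm $\sum_i\|u_i\|$. Note that $c_1(\ell_1^m(V))=c_1(V)$.

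All proofs are in the appendices.

## 3. Hyperplane-based clustering in general norms

We begin with the direct extension of the hyperplane framework. Let $\mu$ be a measure on any family of subsets of $V$. Suppose that, for $x\ne y$, the measure $d_\mu(x,y)$ of the sets separating $x$ from $y$ is finite and positive.

The *independent-cut algorithm* $A_\mu$ draws a set from $\mu$ conditioned on splitting the input, and recurses on the two parts. The first set that splits a given subset is distributed as $\mu$ conditioned on splitting that subset. So $A_\mu$ is sequential, as in Rajagopalan et al. (2021, Lemma B.2). A set that splits a triplet separates exactly two of its pairs, and therefore

$$\mathbb P(\text{not }xy|z)=\frac{2d_\mu(x,y)}{d_\mu(x,y)+d_\mu(x,z)+d_\mu(y,z)}. \tag{3}$$

**Theorem 3.1.** *Let $V$ be finite-dimensional. Every independent-cut algorithm on $V$ has MW Cost ratio at least $1+c_1(V)$. A translation-invariant measure on halfspaces attains this ratio.*

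A general sequential algorithm need not have any underlying metric $d_\mu$. Even so, it can reduce the excess over $1$ by a factor of at most two.

**Theorem 3.2.** *For every finite-dimensional normed space $V$ and every $m\ge2$,*

$$1+\tfrac12c_1(V)\le R(V)\le1+c_1(V),$$
$$1+\left(1-\tfrac1m\right)c_1(V)\le R(\ell_1^m(V))\le1+c_1(V).$$

*Proof sketch.* For fixed $z$, the probability that $xy|z$ fails is an $\ell_1$ pseudometric in $(x,y)$. Its derivatives are $L_1$ seminorms, and a good ratio bounds them from above. For a lower bound, we use the fact that the root of a tree cuts a closed walk through its leaves at least twice. We apply this to a centrally symmetric polygon, in which the vector between two opposite sides does not involve the direction of those sides. That independence allows the minimax theorem to combine the seminorms into one embedding. □

**Corollary 3.3.** *The bounds of Theorem 3.2 hold for all normed spaces. In particular, $R(V)<\infty$ if and only if $V$ embeds isomorphically into an $L_1$ space. For $2\le p\le\infty$, we have $R(\ell_p^d)=\Theta(d^{1/2-1/p})$.*

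**Remark 3.4.** If repeated items are allowed, the lower bounds on $R(V)$ persist for algorithms that need only perform well on large inputs. Run such an algorithm on $M$ copies of every point and keep one uniformly random copy of each. The result is sequential. It inherits the ratio on triplets, since copying a triplet multiplies its optimal MW Cost by exactly $M^3$.

## 4. Random Cut Tree optimality

Theorem 3.2 gives $2-1/d\le R(\ell_1^d)\le2$, and its proof uses very thin triangles. For the revenue objectives the worst triangles have comparable sides, so we need a sharp bound for each fixed shape.

**Theorem 4.1.** *Let $0<c\le b\le a\le b+c$ and $\eta>0$. For all sufficiently large $d$ there is a finite set $Q\subset\ell_1^d$ with the following properties.*

1. *Suppose $3c\le a+b$. For every random tree on $Q$ there are $x,y,z\in Q$ such that $\|x-y\|_1$, $\|y-z\|_1$, $\|x-z\|_1$ are within $\eta$ of $c$, $b$, $a$, and*
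$$\mathbb P(xy|z)\le\frac{a+b-c}{a+b+c}+\eta.$$
2. *If $a=b$ and $3c>a+b$, the same holds with $\frac{17}6-2\sqrt2<0.005$ added to the right-hand side.*

*Proof sketch.* Ordering the children of every node at random turns the tree into an antisymmetric function $F$ with $\mathbb P(xy|z)=\mathbb E\,F(x,z)F(y,z)$. Let $K$ be the average of this quantity over random isosceles triplets of a given shape in a cube. We glue two such triplets along a long side. The triangle inequality shows that the comparisons on the other two long sides have correlation at least $2K-1$. A Fourier computation shows that this correlation is at most $\theta K$, for an explicit $\theta$. Hence $K\le1/(2-\theta)$, which is (1) in the limit. One more gluing handles scalene triangles. □

| Objective | Weights | Optimal triplet-wise ratio | Extremal $a/c$, with $a=b$ |
|---|---|---|---|
| 1. MW Revenue | $D-\text{distance}$ | $\sqrt3-1$ | $1+\sqrt3/2$ |
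| 2. Dasgupta Cost | $D-\text{distance}$ | $2$ | $\to\infty$ |
| 3. CKMM Revenue | distance | $2\sqrt6-4$ | $1+\sqrt6/2$ |
| 4. MW Cost | distance | $2$ | $\to\infty$ |
| 5. MW Revenue | $1/\text{distance}$ | $4\sqrt6-9$ | $1+\sqrt6/2$ |
| 6. Dasgupta Cost | $1/\text{distance}$ | $3/2$ | $\to\infty$ |

Table 1: Optimal dimension-independent guarantees in $\ell_1$. In rows 1 and 2, $D$ is fixed and the guarantee concerns triplets of perimeter at most $2D$. This is the per-triplet form of Assumption 4.4 of Rajagopalan et al.

Rajagopalan et al. (2021, Appendix B.2) prove that RCT achieves these six triplet-wise ratios. We obtain the converse.

**Corollary 4.2.** *For each row of Table 1 and each strictly better constant, no sequential algorithm on $\ell_1^d$ achieves that constant triplet-wise once $d$ is large. In rows 4 and 5, the same is true of the approximation ratio.*

*For the MW Revenue with the Gaussian or absolute exponential kernel and weights in $[\delta,1]$, the dimension-independent ratios of Rajagopalan et al. (2021, Theorems B.14 and B.15) cannot be improved by more than $0.005$.*

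## 5. Improving on uniform radial random hyperplanes

URRH has the same triplet probabilities in $\ell_2$ as RCT has in $\ell_1$. By Theorem 3.1, its MW Cost ratio of $2$ is optimal among independent-cut algorithms. We improve on it by using regularly spaced cuts. The ingredients are familiar: shifted dyadic grids (Arora, 1998), a random scale (Fakcharoenphol et al., 2004) and Gaussian projections (Charikar et al., 2019).

A *random dyadic system* on $\mathbb R$ is built as follows.

- Draw $U$ uniformly from $[0,1)$, and take a uniformly shifted lattice of spacing $2^U$.
- Obtain finer lattices by repeatedly adding midpoints.
- Obtain coarser lattices by repeatedly keeping every other point, with the parity chosen by a fair coin.

A point has *rank* $s$ if it belongs to the lattice of spacing $s$ but not to the lattice of spacing $2s$. The *dyadic algorithm* splits its input at the highest-ranked point that splits it, and recurses with the same system.

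**Theorem 5.1.** *$R(\mathbb R)=1+\dfrac1{2\ln2}$, and the dyadic algorithm attains this ratio.*

In $\mathbb R^d$, draw $k$ independent standard Gaussian vectors $g_i$, each with its own independent dyadic system. For a point $t$ of the $i$-th system, give the hyperplane $\{x:\langle g_i,x\rangle=t\}$ the rank of $t$. The *$k$-dyadic algorithm* always uses the highest-ranked hyperplane that splits the current set.

That hyperplane is almost surely unique. Different systems have different ranks, and two points of equal rank have a point of higher rank between them. The cuts and their ranks do not depend on the input, so both algorithms are sequential.

**Theorem 5.2.** *There are absolute constants $k$ and $\eta_0>0$ such that, for every $d$, the $k$-dyadic algorithm has MW Cost ratio at most $2-\eta_0$ on $\ell_2^d$.*

The gain given by our proof is very small, and we have not optimized it. It shows that the optimal ratios of $\ell_1$ and $\ell_2$ differ, although both spaces embed isometrically into $L_1$.

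## 6. Conclusions and open questions

Random hyperplanes capture most of what the sequential property allows. For the MW Cost, their excess over the optimum is within a factor of two of the best sequential guarantee in every norm. In $\ell_1$ of unbounded dimension, their six numerical triplet-wise guarantees are exact.

Three questions remain. First, we do not know whether the exact bound of Theorem 4.1 extends to triangles with $3c>a+b$. Second, in rows 1, 2, 3 and 6 of Table 1 we determine only the triplet-wise ratio, and the approximation ratio of the full objective may be better. Third, the optimal dimension-independent Euclidean ratio for the MW Cost lies between $1+1/(2\ln2)$ and $2-\eta_0$, and its value is unknown.

## References

Aharoni, I., Maurey, B., and Mityagin, B. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 52, 1985.

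Alon, N., Azar, Y., and Vainstein, D. Hierarchical clustering: A 0.585 revenue approximation. In *COLT*, 2020.

Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47(3), 2018.

Arora, S. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5), 1998.

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R., and Sudan, M. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020.

Bretagnolle, J., Dacunha-Castelle, D., and Krivine, J.-L. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 2, 1966.

Charikar, M. and Chatziafratis, V. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *SODA*, 2017.

Charikar, M., Chatziafratis, V., Niazadeh, R., and Yaroslavtsev, G. Hierarchical clustering for Euclidean data. In *AISTATS*, 2019.

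Chatziafratis, V. and Makarychev, K. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. In *FOCS*, 2023.

Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F., and Mathieu, C. Hierarchical clustering: Objective functions and algorithms. *J. ACM*, 66(4), 2019.

Dasgupta, S. A cost function for similarity-based hierarchical clustering. In *STOC*, 2016.

Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.

Guha, S. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.

Guha, S., Mishra, N., Roy, G., and Schrijvers, O. Robust random cut forest based anomaly detection on streams. In *ICML*, 2016.

Kalai, G. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.*, 29(3), 2002.

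Kindler, G. and O'Donnell, R. Gaussian noise sensitivity and Fourier tails. In *CCC*, 2012.

Kirchheim, B. Rectifiable metric spaces: Local structure and regularity of the Hausdorff measure. *Proc. Amer. Math. Soc.*, 121(1), 1994.

Lindenstrauss, J. and Pełczyński, A. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 29, 1968.

Moseley, B. and Wang, J. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. In *NeurIPS*, 2017.

Nagel, W. and Biehler, E. Consistency of constructions for cell division processes. *Adv. Appl. Probab.*, 47(3), 2015.

O'Donnell, R., Wu, Y., and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory*, 6(1), 2014.

Rajagopalan, A., Vitale, F., Vainstein, D., Citovsky, G., Procopiuc, C. M., and Gentile, C. Hierarchical clustering of data streams: Scalable algorithms and approximation guarantees. In *ICML*, 2021.

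Shen, Y. Location of the path supremum for self-similar processes with stationary increments. *Ann. Inst. H. Poincaré Probab. Statist.*, 54(4), 2018.

## A. Supplementary material for Section 3

### A.1. Tools

Call a pseudometric *of $\ell_1$ type* if each of its finite restrictions embeds isometrically into $\ell_1$. This property is preserved by nonnegative combinations and by pointwise limits. We use two classical results.

**Fact A.1** (Kirchheim, 1994). *Let $\varrho$ be a pseudometric on an open subset of $\mathbb R^d$ that is locally bounded by a constant multiple of $\|x-y\|$. For almost every $e$ there is a seminorm $N_e$ such that*
$$\varrho(e+u,e+v)=N_e(u-v)+o(\|u\|+\|v\|).$$

If $\varrho$ is of $\ell_1$ type then so is $N_e$, since it is a pointwise limit of rescalings of $\varrho$.

**Fact A.2** (Bretagnolle et al., 1966). *Every norm of $\ell_1$ type on $\mathbb R^d$ has the form $\int|\langle\theta,u\rangle|\,d\nu(\theta)$ for a finite measure $\nu$ on the sphere.*

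For a sequential algorithm, put $q_z(x,y)=\mathbb P(\text{not }xy|z)$ for distinct $x,y,z$, and $q_z(x,x)=0$.

**Lemma A.3.** *The function $q_z$ is a pseudometric of $\ell_1$ type on $V\setminus\{z\}$. Suppose the MW Cost ratio is at most $1+\kappa$. If $c=\|x-y\|$ is less than $b=\min(\|x-z\|,\|y-z\|)$, then*

$$q_z(x,y)\le\frac{\kappa c}{b-c}. \tag{4}$$

*Proof.* In a fixed tree, $xy|z$ holds exactly when $x$ and $y$ lie in the same subtree hanging off the path from the root to $z$. So on each finite set, $q_z$ is an average of partition pseudometrics, and these are of $\ell_1$ type.

On the input $\{x,y,z\}$, the optimum is $c$ and the expected cost is at least $c+q_z(x,y)(b-c)$. This gives (4). □

**Lemma A.4.** *If some sequential algorithm on $V$ has MW Cost ratio at most $1+\kappa$, then so does one whose law is invariant under all maps $x\mapsto\lambda x+v$ with $\lambda\ne0$.*

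*Proof.* An algorithm is a point in a product of finite-dimensional simplices, one for each finite input. Definition 2.1 and the ratio bound are closed linear conditions. The algorithms satisfying them form a nonempty compact convex set, on which the given maps act continuously and affinely.

Translations commute, so by the Markov–Kakutani theorem their common fixed points form a nonempty compact convex set. The maps $x\mapsto\lambda x$ preserve this set and commute with each other. A second application of the theorem finishes the proof. □

### A.2. Proof of Theorem 3.1

*Upper bound.* Take $\nu$ as in (2), with $C=c_1(V)$. Give the halfspaces $\{x:\langle\theta,x\rangle\le t\}$ the measure $d\nu(\theta)\,dt$. Then $\|x-y\|\le d_\mu(x,y)\le C\|x-y\|$.

Consider a triplet with shortest side $c=\|x-y\|$ and longest side $a$. Its $d_\mu$-perimeter is at least $2a$, so (3) gives $q_z(x,y)\le Cc/a$. The expected term is at most $c+q_z(x,y)(a-c)\le(1+C)c$.

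*Lower bound.* Let $A_\mu$ have ratio $1+\kappa<\infty$. By (3) and the triangle inequality,

$$(1-q_z(x,y))\,d_\mu(x,y)\le q_z(x,y)\,d_\mu(x,z). \tag{5}$$

Fix $x_0\ne z$. By (4), there is a small ball $U$ around $x_0$ on which $q_z\le1/2$ and $q_z(x,y)=O(\|x-y\|)$. For $x\in U$, (5) gives $d_\mu(x_0,x)\le d_\mu(x_0,z)$, and hence $d_\mu(x,z)\le2d_\mu(x_0,z)$. Using (5) again, we get $d_\mu(x,y)=O(\|x-y\|)$ on $U$.

Fact A.1 therefore applies to $d_\mu$ on $U$. The resulting seminorms cannot vanish almost everywhere. If they did, the Lipschitz function $d_\mu(x_0,\cdot)$ would be constant on $U$. Fix a point $x$ whose seminorm $N$ is nonzero.

For unit vectors $u,e$ and small $\epsilon>0$, apply (4) and (5) to the triplet $(x,\;x+t\epsilon u,\;x+te)$. Dividing by $t$ and letting $t\to0$ gives

$$\left(1-\frac{\kappa\epsilon}{1-2\epsilon}\right)\epsilon N(u)\le\frac{\kappa\epsilon}{1-2\epsilon}\,N(e).$$

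Dividing by $\epsilon$ and letting $\epsilon\to0$, we find $N(u)\le\kappa N(e)$ for all unit $u,e$. Thus $N$ is a norm of $\ell_1$ type that is within a factor $\kappa$ of a multiple of $\|\cdot\|$. By Fact A.2, $c_1(V)\le\kappa$. □

### A.3. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1.

For the lower bounds, let $Z$ be a finite-dimensional normed space with a sequential algorithm of ratio $1+\kappa$. By Lemma A.4 we may assume that the algorithm is invariant. By (4), Fact A.1 applies to $q_0$ on $Z\setminus\{0\}$. Call $S\ne0$ *regular* if the seminorm $N_S$ exists. In that case $N_S$ is of $\ell_1$ type, and (4) gives

$$N_S(u)\le\kappa\|u\|/\|S\|. \tag{6}$$

**Lemma A.5.** *Let $e_1,\dots,e_m\in Z$ be nonzero, and put $S_i=\sum_{j>i}e_j-\sum_{j<i}e_j$. If every $S_i$ is regular, then*
$$\sum_{i=1}^mN_{S_i}(e_i)\ge1.$$

*Proof.* For $t\in[0,1]$, let

$$x_i(t)=\sum_{j<i}e_j+te_i,\qquad z_i(t)=\sum_{j>i}e_j+te_i=x_i(t)+S_i.$$

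The segments $x_i$ form a path from $0$ to $\sum_je_j$, and the segments $z_i$ form a path back. Divide each segment into $n$ equal steps, with $n$ large. This gives a closed walk, and we run the algorithm on its set of vertices.

At least two steps of the walk have their endpoints separated at the root. For such a step $\{p,p'\}$, the relation $pp'|r$ fails for every other vertex $r$.

Assign to the step $\{x_i(t),x_i(t+1/n)\}$ the third point $z_i(t)$. Assign to the step $\{z_i(t),z_i(t+1/n)\}$ the third point $x_i(t)$. By invariance, the two failure probabilities are $q_0(S_i,S_i-e_i/n)$ and $q_0(S_i,S_i+e_i/n)$. Taking the expected number of failures,

$$\sum_in\,\big[q_0(S_i,S_i-e_i/n)+q_0(S_i,S_i+e_i/n)\big]\ge2.$$

Now let $n\to\infty$. □

**Lemma A.6.** *Let $m\ge2$, and let $J_1,\dots,J_m:V\to Z$ be linear isometric embeddings. Suppose that $\|\sum_{j\ne i}J_ju_j\|\ge\sigma>0$ for every $i$ and all unit vectors $u_j\in V$. Then $\kappa\ge(\sigma/m)\,c_1(V)$.*

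*Proof.* Fix a small $\eta>0$ and a finite $\eta$-net $E$ of the unit sphere of $V$. Put $E_j=J_jE+w_j$, where $\|w_j\|\le\eta$.

We choose the shifts $w_j$ so that all the vectors $S_i$ arising from choices $e_j\in E_j$ are regular. Independent uniform shifts achieve this almost surely, because each of these finitely many vectors then has a density. Each of them has norm at least $\sigma-m\eta$. By (6), all their seminorms are bounded by $L\|\cdot\|$, where $L=\kappa/(\sigma-m\eta)$.

For each $i$, consider the following finite zero-sum game. The maximizer picks a possible value $S$ of $S_i$, the minimizer picks $e\in E_i$, and the payoff is $N_S(e)$. Let $v_i$ be its value.

Draw $e_1,\dots,e_m$ independently from optimal strategies of the $m$ minimizers. The vector $S_i$ does not involve $e_i$, so $\mathbb E\,N_{S_i}(e_i)\le v_i$. Lemma A.5 now gives $\sum_iv_i\ge1$.

Choose $i$ with $v_i\ge1/m$, and let $N$ be the average of $N_S$ under an optimal strategy of its maximizer. Then $N$ is of $\ell_1$ type, $N\le L\|\cdot\|$, and $N\ge1/m$ on $E_i$. So every unit vector $u\in V$ satisfies

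$$1/m-2\eta L\le N(J_iu)\le L.$$

By Fact A.2, $c_1(V)\le L/(1/m-2\eta L)$. Let $\eta\to0$. □

For the first lower bound of the theorem, take $Z=V$, $m=2$, both maps equal to the identity, and $\sigma=1$. For the second, take $Z=\ell_1^m(V)$, the $m$ coordinate embeddings, and $\sigma=m-1$. □

### A.4. Proof of Corollary 3.3

The lower bounds pass from subspaces to the whole space.

For the upper bound, work in the product of simplices from Lemma A.4. For each finite-dimensional subspace, consider the points whose restriction to that subspace is a sequential algorithm of ratio at most $1+c_1(V)$. These sets are closed, and Theorem 3.1 gives them the finite intersection property. So they have a common point.

A normed space has $c_1(V)<\infty$ exactly when it embeds isomorphically into an $L_1$ space (Lindenstrauss & Pełczyński, 1968).

For $p\ge2$, the Euclidean norm shows that $c_1(\ell_p^d)\le d^{1/2-1/p}$. Conversely, average (2) over $u\in\{\pm1\}^d$. The Khintchine and Minkowski inequalities give

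$$Cd^{1/p}\ge\frac1{\sqrt2}\int\|\theta\|_2\,d\nu\ge\frac1{\sqrt2}\Big(\sum_i\Big(\int|\theta_i|\,d\nu\Big)^2\Big)^{1/2}\ge\sqrt{d/2}.\qquad\square$$

## B. Supplementary material for Section 4

### B.1. An inequality for antisymmetric functions

Let $Q=\{\pm1\}^d$. Write $u^S$ for the point obtained from $u$ by flipping the coordinates in $S$.

For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, define a law $\mathcal D_\epsilon(\alpha,\beta)$ on triples $(x,y,z)\in Q^3$ as follows. The point $x$ is uniform. Independently of $x$ and across coordinates, each coordinate is of one of four kinds:

- $x$ differs from the other two points, with probability $\epsilon\alpha$;
- $y$ differs from the other two, with probability $\epsilon\beta$;
- $z$ differs from the other two, with probability $\epsilon(1-\alpha-\beta)$;
- all three agree, with probability $1-\epsilon$.

**Lemma B.1.** *Let $F:Q\times Q\to[-1,1]$ satisfy $F(u,v)=-F(v,u)$, and put*
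$$K(\alpha,\beta)=\mathbb E_{\mathcal D_\epsilon(\alpha,\beta)}\,F(x,z)F(y,z).$$
*If $0<\epsilon\le\frac12$, $0\le\beta\le\alpha$ and $\alpha+\beta\le\frac12$, then*
$$K(\alpha,\beta)\le1-\alpha-\beta+\epsilon.$$

*Proof.* **Step 1: gluing two triplets.** Let $\xi=\epsilon\beta^2/(1-\epsilon)$. Since $\beta\le1/4$, we have $\xi\le\epsilon/8$ and $\xi\le\alpha$.

We choose sets of coordinates $P\subseteq I$ and $B,B'\subseteq[d]\setminus I$. Each coordinate is assigned independently to a row of the table below. Draw $x$ uniformly, independently of these sets, and define

$$z=x^{I\cup B'},\qquad w=x^{P},\qquad y=w^{I\cup B}.$$

| Coordinate lies in | Probability | Points differing from $x$ | Odd one of $(x,y,z)$ | Odd one of $(w,z,y)$ |
|---|---|---|---|---|
| $P$ | $\epsilon(1-\alpha-2\beta)$ | $z,w$ | $z$ | $y$ |
| $I\setminus P$ | $\epsilon(\alpha-\xi)$ | $y,z$ | $x$ | $w$ |
| $B\cap B'$ | $\epsilon\xi$ | $y,z$ | $x$ | $w$ |
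| $B\setminus B'$ | $\epsilon\beta$ | $y$ | $y$ | $y$ |
| $B'\setminus B$ | $\epsilon\beta$ | $z$ | $z$ | $z$ |
| none of these | $1-\epsilon$ | none | none | none |

The last two columns show that both $(x,y,z)$ and $(w,z,y)$ have law $\mathcal D_\epsilon(\alpha,\beta)$.

All $f_1,f_2,f_3\in[-1,1]$ satisfy $f_1f_2+f_2f_3-1\le f_1f_3$. By multilinearity, it suffices to check this for signs. Apply it to $F(x,z)$, $F(y,z)$ and $F(y,w)$. Since $F(y,z)F(y,w)=F(w,y)F(z,y)$, taking expectations gives

$$2K(\alpha,\beta)-1\le\mathbb E\,F(x,z)F(y,w). \tag{7}$$

**Step 2: the right-hand side as a noise correlation.** Our choice of $\xi$ gives $\epsilon\xi(1-\epsilon)=(\epsilon\beta)^2$. Hence, given $I$, the sets $B$ and $B'$ are independent and identically distributed. Given $I$, they are also independent of $(x,P)$. Define

$$h_I(u)=\mathbb E\big[F(u^{I\cup B},u)\,\big|\,I\big].$$

We have $F(x,z)=-F(x^{I\cup B'},x)$ and $F(y,w)=F(w^{I\cup B},w)$. Therefore

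$$\mathbb E\,F(x,z)F(y,w)=-\mathbb E\,h_I(x)h_I(x^P). \tag{8}$$

Given $I$, each of its coordinates belongs to $P$ independently with probability $(1+\theta)/2$, where

$$\theta=\frac{1-2\alpha-2\beta+\xi}{1-2\beta-\xi}.$$

Here $\theta\le1$ because $\xi\le\alpha$, and $\theta\ge0$ because $\alpha+\beta\le1/2$. So $(-\theta)^j\ge-\theta$ for every integer $j\ge0$. Expanding $h_I$ in the Fourier–Walsh basis,

$$\mathbb E\big[h_I(x)h_I(x^P)\,\big|\,I\big]=\sum_{S\subseteq[d]}\widehat h_I(S)^2(-\theta)^{|S\cap I|}\ge-\theta\,\mathbb E\big[h_I(x)^2\,\big|\,I\big]. \tag{9}$$

**Step 3: closing the recursion.** Consider the triple $(x^{I\cup B},x^{I\cup B'},x)$. Its first point is the odd one on $B\setminus B'$, its second on $B'\setminus B$, and its third on $I\cup(B\cap B')$. Its law is therefore $\mathcal D_\epsilon(\beta,\beta)$. By conditional independence, $\mathbb E\,h_I(x)^2=K(\beta,\beta)$. Combining this with (7)–(9),

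$$2K(\alpha,\beta)-1\le\frac{1-2\alpha-2\beta+\xi}{1-2\beta-\xi}\,K(\beta,\beta). \tag{10}$$

The pair $(\beta,\beta)$ also satisfies the hypotheses of the lemma, with the same $\xi$. Setting $\alpha=\beta$ in (10) and solving gives

$$K(\beta,\beta)\le\frac{1-2\beta-\xi}{1-3\xi}.$$

We substitute this back into (10). Using $\xi\le\epsilon/8\le1/16$,

$$2K(\alpha,\beta)-1\le\frac{1-2\alpha-2\beta+\xi}{1-3\xi}\le1-2\alpha-2\beta+\frac{4\xi}{1-3\xi}\le1-2\alpha-2\beta+\epsilon.\qquad\square$$

### B.2. Proof of Theorem 4.1

Take a random tree on $Q$, and order the two children of every internal node by an independent fair coin. Let $F(u,v)$ be $1$ if leaf $u$ lies to the left of leaf $v$, be $-1$ if it lies to the right, and be $0$ if $u=v$.

Let $x,y,z$ be distinct. If $xy|z$, then $F(x,z)=F(y,z)$. Otherwise the two values are decided by coins at different nodes. Hence

$$p(x,y,z):=\mathbb E\,F(x,z)F(y,z)=\mathbb P(xy|z).$$

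If the points are not distinct, then $p=1$ when $x=y\ne z$, and $p=0$ otherwise. In particular, $p\ge0$ everywhere.

Put $L=(a+b+c)/2$, $\alpha=(L-b)/L$ and $\beta=(L-a)/L$. Then $0\le\beta\le\alpha$ and $\alpha+\beta=c/L$. The number $\gamma=1-\alpha-\beta$ equals (1).

Scale $Q$ so that one coordinate flip has length $L/(\epsilon d)$. For fixed $\epsilon$, the three distances under $\mathcal D_\epsilon(\alpha,\beta)$ converge in probability to $c,b,a$ as $d\to\infty$. Since $p\ge0$, it is enough to bound $\mathbb E\,p$. Some triplet with approximately the right distances then has $p\le\mathbb E\,p/(1-o(1))$, where the $o(1)$ does not depend on the tree.

*Part 1.* The condition $3c\le a+b$ is equivalent to $\alpha+\beta\le1/2$. Applying Lemma B.1 to each realization of $F$ gives $\mathbb E\,p\le\gamma+\epsilon$. Take $\epsilon$ small and then $d$ large.

*Part 2.* Fix a small $\pi>0$, and let $\rho\in[1/2,2/3]$. Take $z$ uniform, $x=z^S$ and $y=z^{S'}$. Here each coordinate independently lies in $S$ with probability $\pi$, in $S'$ with probability $\pi$, and in both with probability $\pi\rho$. This is the law $\mathcal D_\epsilon(\alpha,\alpha)$ with $\epsilon=\pi(2-\rho)$ and $\gamma=\rho/(2-\rho)$. The triangle of Part 2 corresponds to $\rho=1-c/(2a)$.

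Let $\Phi(\rho)=\mathbb E\,p$ under this law. For fixed $F$ and $z$, expand $S\mapsto F(z^S,z)$ in the $\pi$-biased Fourier basis. This shows that $\Phi$ is a polynomial with nonnegative coefficients in $(\rho-\pi)/(1-\pi)$. So $\Phi$ is convex on $[1/2,2/3]$.

At $\rho=1/2$ the triple is exchangeable, and hence $\Phi(1/2)\le1/3$. Lemma B.1 gives $\Phi(2/3)\le1/2+4\pi/3$. By convexity,

$$\Phi(\rho)\le\rho-\frac16+\frac{4\pi}3.$$

The function $\rho-\frac16-\frac\rho{2-\rho}$ has maximum $\frac{17}6-2\sqrt2$, attained at $\rho=2-\sqrt2$. Take $\pi$ small and then $d$ large. □

### B.3. Proof of Corollary 4.2

Run the algorithm on the set $Q$ of Theorem 4.1, with $a=b$. By Definition 2.1, the triplet obtained has the same probabilities in every input that contains it.

On an isosceles triplet, the two wrong merges give equal terms. So the expected term is an affine function of $p=\mathbb P(xy|z)$ that improves as $p$ grows. All terms are continuous in the side lengths, so we may let $\eta\to0$.

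Normalize $c=1$. For $a\ge3/2$, Theorem 4.1 limits $p$ to $(2a-1)/(2a+1)$. In rows 1 and 2, scale the triangle so that its half-perimeter approaches $D$ from below. No ratio can then be better than the following.

| Row | Bound on the ratio | Choice of $a$ | Value |
|---|---|---|---|
| 1 | $\frac{(2a-1)^2+2}{4a^2-1}$ | $1+\sqrt3/2$ | $\sqrt3-1$ |
| 2, 4 | $1+\frac{2(a-1)}{2a+1}$ | $a\to\infty$ | $2$ |
| 3 | $\frac{2a^2+1}{a(2a+1)}$ | $1+\sqrt6/2$ | $2\sqrt6-4$ |
| 5 | $\frac{2a-1+2/a}{2a+1}$ | $1+\sqrt6/2$ | $4\sqrt6-9$ |
| 6 | $1+\frac{a-1}{2a+1}$ | $a\to\infty$ | $3/2$ |

Every choice of $a$ exceeds $3/2$. In rows 4 and 5, the triplet itself is an input on which the objective equals the term.

The kernel ratios of Rajagopalan et al. are infima of RCT's ratio over isosceles triplets with $c\le a=b$. On such a three-point input, an algorithm has ratio $p+(1-p)\,w(a)/w(c)$, where $w(t)$ is the similarity at distance $t$. The slope in $p$ lies in $[0,1]$. Shrink the triangle slightly so that all weights stay above $\delta$. The two parts of Theorem 4.1 then give the claim. □

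## C. Supplementary material for Section 5

We use three properties of a random dyadic system.

- **(D1)** The expected number of points in $dt$ with rank in $ds$ is $\dfrac{dt\,ds}{2\ln2\cdot s^2}$. Indeed, ranks occur with intensity $ds/(s\ln2)$, and the points of rank $s$ have density $1/(2s)$.
- **(D2)** The nearest points of higher rank to a point $t$ of rank $s$ are $t-s$ and $t+s$.
- **(D3)** The points of rank greater than $s$ form a uniformly shifted lattice of spacing $s2^W$, where $W$ is uniform on $[0,1]$.

### C.1. Proof of Theorem 5.1

*Upper bound.* By symmetry, take $x<y<z$ with $c=y-x\le b=z-y$. The relation $xy|z$ fails exactly when the highest-ranked point $t$ of $(x,z)$ lies in $(x,y)$. By (D2), the rank of $t$ is then at least $z-t\ge b$. So (D1) gives

$$q_z(x,y)\le c\int_b^\infty\frac{ds}{2\ln2\cdot s^2}=\frac c{2b\ln2}.$$

When $xy|z$ fails, the merged pair is $\{y,z\}$. The expected term is therefore

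$$c+q_z(x,y)(b-c)\le\Big(1+\frac1{2\ln2}\Big)c.$$

*Lower bound.* Take an algorithm of ratio $1+\kappa$ that is invariant as in Lemma A.4. On the points $0,1,2$, reflection shows that the two adjacent pairs are equally likely to be merged. Hence $q_0(1,2)\ge1/2$. The triangle inequality, invariance under dilation and (4) give

$$\frac12\le\sum_{j=0}^{n-1}q_0\big(2^{j/n},2^{(j+1)/n}\big)=n\,q_0(1,2^{1/n})\le\kappa\,\frac{n(2^{1/n}-1)}{2-2^{1/n}}.$$

The right-hand side tends to $\kappa\ln2$ as $n\to\infty$. □

### C.2. Proof of Theorem 5.2

Let $g$ be a standard real Gaussian, and let $m=\mathbb E|g|=\sqrt{2/\pi}$. Consider two points at distance $1$. By (D3), the probability that no hyperplane of rank greater than $s$ from one given system separates them is

$$G(s)=\int_s^{2s}\mathbb E\Big(1-\frac{|g|}\sigma\Big)_+\frac{d\sigma}{\sigma\ln2}.$$

This function increases strictly from $0$ to $1$. Differentiating,

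$$G'(s)=\frac{\tau(s)}{2\ln2\cdot s^2},\qquad\tau(s)=m-2\,\mathbb E(|g|-s)_++\mathbb E(|g|-2s)_+. \tag{11}$$

For $k\ge2$, define

$$\kappa_k=k\int_0^\infty m\,\mathbb P(|g|\le s)\,G(s)^{k-1}\frac{ds}{2\ln2\cdot s^2}.$$

**Lemma C.1.** *In every dimension, the $k$-dyadic algorithm has MW Cost ratio at most $1+\kappa_k$.*

*Proof.* Label a triplet so that $c=\|x-y\|_2$ is its shortest side and $a=\|x-z\|_2$ is its longest. Put $r=a-c$. If $r=0$ there is nothing to prove. Otherwise, every point $x_\lambda=x+\lambda(y-x)$ with $\lambda\in[0,1]$ is at distance at least $r$ from $z$.

Suppose $xy|z$ fails. Then the highest-ranked hyperplane that splits the triplet separates $x$ from $y$. Say it is $\{\langle g_i,\cdot\rangle=t\}$, with rank $s$. By (D2), $|\langle g_i,z\rangle-t|\le s$. Moreover, none of the other $k-1$ systems has a hyperplane of higher rank that separates $x$ from $z$.

We bound the failure probability by the expected number of such hyperplanes. Using (D1) and writing $t=\langle g_i,x_\lambda\rangle$,

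$$q_z(x,y)\le k\int_0^\infty\!\!\int_0^1\mathbb E\Big[|\langle g_1,y-x\rangle|\,\mathbf 1\{|\langle g_1,z-x_\lambda\rangle|\le s\}\Big]\,G(s/a)^{k-1}\frac{d\lambda\,ds}{2\ln2\cdot s^2}.$$

For centered jointly Gaussian variables $A$ and $B$, the conditional expectation $\mathbb E[\,|A|\mid B\,]$ is a nondecreasing function of $|B|$. So $|A|$ and $\mathbf 1\{|B|\le s\}$ have nonpositive covariance. The inner expectation is therefore at most $c\,m\,\mathbb P(|g|\le s/r)$.

Also $G(s/a)\le G(s/r)$. Rescaling $s$ by $r$ gives $q_z(x,y)\le\kappa_kc/r$. The expected term is at most $c+q_z(x,y)\,r\le(1+\kappa_k)c$. □

**Lemma C.2.** *$\kappa_k<1$ for all sufficiently large $k$.*

*Proof.* We have $\int_0^\infty kG'(s)G(s)^{k-1}\,ds=1$. So by (11),

$$\kappa_k-1=\frac k{2\ln2}\int_0^\infty\Delta(s)\,G(s)^{k-1}\frac{ds}{s^2},\qquad\Delta(s)=m\,\mathbb P(|g|\le s)-\tau(s).$$

Let $\varphi$ be the Gaussian density. The tail bound $\mathbb P(|g|>t)\le2\varphi(t)/t$ gives

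$$\mathbb E(|g|-s)_+=\int_s^\infty\mathbb P(|g|>t)\,dt\le\frac{\mathbb P(|g|>s)}s.$$

It follows that

$$\Delta(s)\le\Big(\frac2s-m\Big)\mathbb P(|g|>s).$$

This is negative for $s\ge3$, since $m>2/3$.

For $s\le3$ we use $\Delta(s)\le m\,\mathbb P(|g|\le s)\le s$ and $G(s)\le\mathbb P(|g|\le2s)\le2s$. Put $c_0=-\int_4^\infty\Delta(s)\,s^{-2}\,ds>0$. Discarding the negative contribution of $[3,4]$,

$$\int_0^\infty\Delta(s)\,G(s)^{k-1}\frac{ds}{s^2}\le6\,G(3)^{k-2}-c_0\,G(4)^{k-1}.$$

Since $G(4)>G(3)$, the right-hand side is negative for large $k$. □

Fix such a $k$ and set $\eta_0=1-\kappa_k$. Neither depends on $d$, so Lemma C.1 proves the theorem. □
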